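# A Short Proof of Simplicity Bias on Linear-Slab-Noise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Shah et al. [8] says that a one-hidden-layer ReLU network trained on their linear-slab-noise (LSN) data learns the linear coordinate and neglects an equally predictive slab coordinate. We replace their eleven-lemma argument with one reflection identity, one concentration estimate and a short induction. This gives three results:

(i) Their guarantees for the test error, the linear weights and the noise weights hold, with smaller error terms for the weights and nearly linear sample size.

(ii) Their bound on the slab weights is false as printed, by logarithmic factors. We prove the correct bound and a matching lower bound.

(iii) If the first gradient step alone is shortened, the printed slab bound holds as well.

## 1 Introduction

Simplicity bias (SB) is the preference of gradient-based training for simple features over complex ones that predict the label just as well. Shah et al. [8] formalize it with the LSN distribution. Its first coordinate separates the classes linearly, its second separates them nonlinearly, and the rest are Gaussian noise. Their Theorem 1 describes every hidden unit after training and finds the first weight larger than the second by a factor $\tilde\Omega(\sqrt d)$.

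Their proof evaluates three gradient blocks in closed form and shows that each one concentrates. It then analyzes the resulting Gaussian densities and propagates three coupled error bounds that grow geometrically.

**Proposed argument.** We reflect the negative class through the origin. This shows that, while the hinge loss is active, each unit's mean update is a fixed vector along the linear coordinate plus a remainder. The remainder comes only from inputs on which the slab weight can switch the unit on or off. Such inputs have probability $\tilde O(d^{-1/2})$ at initialization and negligible probability after one step. The weights therefore move along a straight line, and the errors simply add.

**Implications for the original statement.** The first step multiplies the slab weight by a polylogarithmic factor, which the original proof overlooks. Hence one clause of the printed theorem is false, and we prove its best possible replacement. The $\tilde\Omega(\sqrt d)$ separation is unaffected.

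**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the theorem, Section 5 shows that its slab bound is tight, and Section 6 concludes. The appendices contain complete proofs.

## 2 Related Work

**Provable SB:** The model and the theorem are due to Shah et al. [8]. We keep their plan of using a fresh batch at each step and stopping before the hinge loss saturates, but we use none of their lemmas. We know of no other proof of their theorem. Brutzkus et al. [1] prove generalization on linearly separable data without describing the final weights. Morwani et al. [7] treat a broader family of distributions through the max-margin theorem of Chizat and Bach [2]. Their result concerns the limit of gradient flow at infinite width, so it does not give the finite-time bounds considered here.

**Symmetrization:** The decoupling of units while the network output is small appears in Maennel et al. [6]. Lyu et al. [5] pair $x$ with $-x$ to show that each unit's objective is linear on symmetric data. For XOR data, Glasgow [3] pairs inputs to express a gradient as the probability that the noise falls in a short interval. LaBonte and Muthukumar [4] extend that analysis to XOR with a linear spurious feature. Our Lemma 2 adapts these two pairing ideas to LSN, where the slab coordinate is the only obstacle to symmetry.

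## 3 Preliminaries: Setup and Training

**LSN data:** Let $y,\varepsilon$ be uniform signs and $z\sim\mathcal N(0,I_{d-2})$, all independent. The input with label $y$ is
$$x=\Big(y,\ \tfrac{y+1}{2}\,\varepsilon,\ z\Big)\in\mathbb R^d .$$

**Network:** Let $f(x)=\sum_{j=1}^k v_j\,\mathrm{ReLU}(w_j\cdot x)$, where $v_j=s_j/\sqrt k$ for fixed signs $s_j$. Write $\bar s=\frac1k\sum_j s_j$. The entries $w_{ij}$ of the vectors $w_j$ are initialized independently from $\mathcal N\big(0,\frac1{dk\log^4d}\big)$. The test error is $\Pr(yf(x)\le0)$.

**Training:** As in [8, Appendix F], the $m$ samples are split into $T$ disjoint batches of size $n=\lfloor m/T\rfloor$. For $t=0,\dots,T-1$, we take a gradient step of size $\eta_t$ in $w$ on the average hinge loss $\max(0,1-yf(x))$ of batch $t$.

We set $\eta_t=\eta$ for $t\ge1$ and allow $\eta_0\le\eta$. The algorithm of [8] is the case $\eta_0=\eta$. Write $S_t=\eta_0+\dots+\eta_{t-1}$, with $S_0=0$.

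## 4 Gradient Descent on LSN Exhibits Simplicity Bias

**Theorem 1.** *Fix $A\ge1$ and let $d$ be sufficiently large in terms of $A$. Suppose that*
$$k\le d^A,\qquad n\ge d\log^6d,\qquad \eta_0\ge\frac{15\sqrt A}{\log^{3/2}d},\qquad S_T\le4\Big(1-\frac1{\log d}\Big),\qquad |\bar s|<\frac1T .$$
*With probability at least $1-d^{-A}$, the network after $T$ steps has the following properties.*

- *Its test error is at most $d^{-A}$.*
- *Every hidden unit $j$ satisfies*

$$\underbrace{w_{1j}=\frac{v_jS_T}{2}+O\Big(\frac{1}{\sqrt{dk}\,\log^{3/2}d}\Big)}_{\text{linear}},\qquad \underbrace{|w_{2j}|=O\Big(\frac{\eta_0\sqrt{\log d}}{\sqrt{dk}}\Big)}_{\text{slab}},\qquad \underbrace{\|w_{3:d,j}\|\le\frac{2}{\sqrt k\,\log^2d}}_{\text{noise}} .$$

*The implied constants depend only on $A$.*

**Remarks:** First, the parameter range contains that of [8], namely $m\in[cd^2,d^\alpha/c]$, $d=\Omega(\sqrt k\log k)$ and $\eta_0=\eta=\Omega(\log^{-1/2}d)$. Their proof assumes $\bar s=0$ and stops at
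$$T=\Big\lfloor\frac4\eta\Big(1-\frac c{\sqrt{\log d}}\Big)\Big\rfloor,$$
which is $O(1)$ for constant $\eta$. These choices meet our hypotheses for any $A\ge3$. We need no upper bound on $m$.

Second, their leading term $\frac2{\sqrt k}(1-c/\sqrt{\log d})$ for $|w_{1j}|$ is our $S_T/(2\sqrt k)$ with the rounding of $T$ omitted. Their error term $O\big(1/(\sqrt{dk}\log d)\big)$ and their noise bound $O\big(1/(\sqrt k\log d)\big)$ follow from ours.

Third, their printed slab bound is
$$|w_{2j}|=O\Big(\frac1{\sqrt{dk}\,\log d}\Big).\tag{1}$$
Section 5 shows that (1) fails for their step sizes. Theorem 1 does give (1) when $\eta_0=15\sqrt A\log^{-3/2}d$. So one short initial step, followed by $O(1)$ steps of constant order with $S_T=4(1-c/\sqrt{\log d})$, yields all of their conclusions as printed.

Finally, their statement draws the signs $s_j$ independently, although their proof treats only $\bar s=0$. Theorem 1 covers independent signs too, because Hoeffding's inequality gives $\Pr(|\bar s|\ge1/T)\le2e^{-k/(2T^2)}$. This is $1/\mathrm{poly}(d)$ once $k=\Omega(T^2\log d)$. For $T=O(1)$ that width is also necessary: with probability $2^{1-k}$ all signs agree, and the test error is then at least $1/2$.

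## 5 The Slab Bound Cannot Be Improved

Let $\xi_j=\sqrt{dk}\,\log^2d\cdot w_{2j}^{(0)}$ be the standardized initial slab weight, so that $\xi_j\sim\mathcal N(0,1)$.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-d^{-A}$, for every $j$ and every $1\le t\le T$,*
$$\sqrt{dk}\,\big|w_{2j}^{(t)}\big|\ \ge\ \frac{\eta_0|\xi_j|}{9}-\frac1{\log^2d}.$$

**Remarks:** First, on this event (1) forces $|\xi_j|=O\big(1/(\eta_0\log d)\big)$. When $\eta_0=\Omega(\log^{-1/2}d)$, the bound (1) therefore holds with probability tending to zero, even for a single unit.

Second, $|\xi_j|$ exceeds any threshold of order $o(\sqrt{\log d})$ with probability $d^{-o(1)}$. So no slab bound of smaller order than ours holds with probability $1-1/\mathrm{poly}(d)$.

Third, stopping later does not rescue the printed statement. Take $\eta_0=\eta$ with $\eta T=4(1-1/\log d)$ and $T$ constant. Then (1) fails at times $1,\dots,T$. From time $T$ onward the linear weight exceeds its printed value, since $yx_1=1$ makes $s_jw_{1j}$ nondecreasing.

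The gap in [8] is in Lemma 3 of its Appendix F. That lemma bounds the density at zero of $w_{1j}+w_{3:d,j}\cdot z$ by $1$. At initialization this density has order $\sqrt k\log^2d$.

## 6 Conclusion and Discussion

A unit learns about the slab only from inputs near its ReLU kink. One step along the linear coordinate moves nearly all inputs away from the kink, and the slab weight then essentially stops changing. This accounts for both the bias and the size of the final slab weight. As in [8], the analysis covers training up to the point where the hinge loss begins to saturate.

## References

[1] A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.

[2] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

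[3] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. ICLR, 2024. arXiv:2309.15111.

[4] T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

[5] K. Lyu, Z. Li, R. Wang and S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS, 2021. arXiv:2110.13905.

[6] H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[7] D. Morwani, J. Batra, P. Jain and P. Netrapalli. Simplicity bias in 1-hidden layer neural networks. NeurIPS, 2023. arXiv:2302.00457.

[8] H. Shah, K. Tamuly, A. Raghunathan, P. Jain and P. Netrapalli. The pitfalls of simplicity bias in neural networks. NeurIPS, 2020. arXiv:2006.07710.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

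## Appendix A: Proof of Theorem 1

**Proof sketch.** Lemma 1 shows that each unit follows a straight line on a good event $\mathcal E$. It relies only on the reflection identity in Lemma 2. Lemma 3 shows that $\mathcal E$ is likely.

**Notation.** Put
$$L=\log d,\qquad \kappa=\frac1{\sqrt d\,L^2},\qquad \lambda=\sqrt{6AL},\qquad \gamma=\frac{3\lambda}{L^2}.$$
For large $d$, the hypotheses give $\gamma<\min(\eta_0/2,\,1/L)$. A standard Gaussian exceeds $\lambda$ in absolute value with probability at most $e^{-\lambda^2/2}=d^{-3A}$.

Rescale the units as $u_j=\sqrt k\,w_j=(a_j,b_j,\bar u_j)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Then $u_j^0\sim\mathcal N(0,\kappa^2I_d)$, the network at time $t$ is $f_t(x)=\frac1k\sum_js_j\mathrm{ReLU}(u_j^t\cdot x)$, and
$$u_j^{t+1}=u_j^t+\eta_ts_j\hat g_j^t,\qquad \hat g_j^t=\frac1n\sum_{(x,y)\in\text{batch }t}\mathbf 1\{yf_t(x)<1\}\,\mathbf 1\{u_j^t\cdot x>0\}\,yx .$$
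Let $g_j^t$ be the mean of $\hat g_j^t$ given the weights at time $t$. Without the hinge indicator this mean would be $G(u_j^t)$, where
$$G(u)=\mathbb E\big[\mathbf 1\{u\cdot x>0\}\,yx\big].$$
Write $\beta_j=G_2(u_j^0)$, and let $e_1,e_2$ be the first two basis vectors. We measure errors in the norm
$$\|(a,b,\bar u)\|_*=\max\big(|a|,\,|b|,\,\|\bar u\|/\sqrt d\big),$$
which is at most the $\ell_\infty$ norm. Let $\mathcal E$ be the event that, for all $j$ and all $t<T$,
$$|a_j^0|,\,|b_j^0|\le\lambda\kappa,\qquad \tfrac12\le L^2\|\bar u_j^0\|\le\tfrac32,\qquad \|\hat g_j^t-g_j^t\|_\infty\le\frac\kappa{20}.$$

*Proof of Theorem 1.* By Lemma 3, $\mathcal E$ has probability at least $1-d^{-A}$. On $\mathcal E$, apply Lemma 1 at $t=T$. Dividing (3) by $\sqrt k$ gives the three weight bounds, since $\kappa\le\eta_0/\sqrt d$.

On a test point satisfying (4), we have $|u_j^T\cdot x-s_jyS_T/2|\le\gamma<S_T/2$ for every $j$. So unit $j$ is active exactly when $s_j=y$. Both signs occur because $|\bar s|<1$, and hence $yf_T(x)>0$. The test error is therefore at most $d^{-2A}$. ∎

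### A.1 Induction over the Steps

**Lemma 1.** *On $\mathcal E$, for all $j$ and $0\le t\le T$,*
$$\Big\|u_j^t-u_j^0-s_j\Big(\frac{S_t}2e_1+\mathbf 1\{t\ge1\}\,\eta_0\beta_je_2\Big)\Big\|_*\le\frac{S_t\kappa}{10},\tag{2}$$
$$\Big|a_j^t-\frac{s_jS_t}2\Big|\le(\lambda+1)\kappa,\qquad |b_j^t|\le(\lambda+1)\kappa+\frac{\eta_0\lambda}{2\sqrt d},\qquad 0<\|\bar u_j^t\|\le\frac2{L^2}.\tag{3}$$
*Moreover, for each such $t$, a fresh sample satisfies, with probability at least $1-d^{-2A}$,*
$$\Big|a_j^t-\frac{s_jS_t}2\Big|+|b_j^t|+|\bar u_j^t\cdot z|\le\gamma\quad\text{for all }j.\tag{4}$$

*Proof.* On $\mathcal E$ we have $|b_j^0|/\|\bar u_j^0\|\le2\lambda/\sqrt d$, so Lemma 2 gives
$$|\beta_j|\le\frac\lambda{2\sqrt d},\qquad \Big\|G(u_j^0)-\frac12e_1-\beta_je_2\Big\|_*\le\max\Big(\frac{4\lambda^2}d,\ \frac{\sqrt{2\lambda}}{d^{3/4}}\Big)=o(\kappa).\tag{5}$$

Inequality (2) is trivial at $t=0$. Assume it at time $t$. Its right side is at most $0.4\kappa$, so (3) follows from the bounds on $u_j^0$ and $\beta_j$.

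By (3) and a union bound, $|\bar u_j^t\cdot z|\le2\lambda/L^2$ for all $j$, except with probability $kd^{-3A}\le d^{-2A}$. The other two terms in (4) sum to $O(\lambda/\sqrt d)\le\lambda/L^2$. This proves (4).

Now let $t<T$. We derive (2) at time $t+1$ from two observations.

*The hinge is active.* The last step is at least as long as every other, so $S_t\le(1-1/T)S_T$. Only units with $s_j=y$ contribute positively to $yf_t(x)$. Hence, whenever (4) holds,
$$yf_t(x)\le\frac{1+|\bar s|}2\Big(\frac{S_t}2+\gamma\Big)\le\frac{S_T}4+\gamma<1 .$$
Since $\mathbb Ex_i^2\le1$ for every $i$, Cauchy–Schwarz gives $\|g_j^t-G(u_j^t)\|_\infty\le d^{-A}=o(\kappa)$.

*After the first step, inputs avoid the kink.* If $t\ge1$, then (4) implies
$$|a_j^t+\bar u_j^t\cdot z|-|b_j^t|\ge\frac{S_t}2-\gamma>0 .$$
So Lemma 2(a) applies with $p\le d^{-2A}$ and gives $\|G(u_j^t)-\frac12e_1\|_*\le d^{-A}=o(\kappa)$.

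Combining these observations with (5) and the sampling bound in $\mathcal E$,
$$\Big\|\hat g_j^t-\frac12e_1-\mathbf 1\{t=0\}\,\beta_je_2\Big\|_*\le\frac\kappa{20}+o(\kappa)\le\frac\kappa{10}.$$
The step therefore adds at most $\eta_t\kappa/10$ to the error in (2). ∎

### A.2 The Reflection Identity

**Lemma 2.** *Let $u=(a,b,\bar u)$ with $r=\|\bar u\|>0$. Put $h=a+\bar u\cdot z$ and $p=\Pr(|h|<|b|)$. Then*
$$G(u)=\frac12e_1+\frac14\,\mathbb E\Big[\mathbf 1\{|h|<|b|\}\,\big(-\operatorname{sgn}h,\ \operatorname{sgn}b,\ -z\operatorname{sgn}h\big)\Big].\tag{6}$$
*Consequently:*

*(a) $|G_1(u)-\frac12|\le p$, $\ |G_2(u)|=p/4$, and $\|G_{3:d}(u)\|\le\sqrt p$.*

*(b) $p\le|b|/r$ and $|G_1(u)-\frac12|\le(b/r)^2$.*

*Proof.* Since $z$ and $-z$ have the same law, we may generate $x$ as $(1,1,z)$, $(1,-1,z)$ or $-(1,0,z)$, with probabilities $\frac14,\frac14,\frac12$. The corresponding values of $u\cdot x$ are $h+b$, $h-b$ and $-h$. Thus $4G(u)=\mathbb E[(P,\,Q,\,Pz)]$, where
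$$P=\mathbf 1\{h+b>0\}+\mathbf 1\{h-b>0\}+2\cdot\mathbf 1\{h<0\},\qquad Q=\mathbf 1\{h+b>0\}-\mathbf 1\{h-b>0\}.$$
If $|h|>|b|$, then $(P,Q)=(2,0)$. If $0<|h|<|b|$, then $(P,Q)=(2-\operatorname{sgn}h,\ \operatorname{sgn}b)$. The remaining cases have probability zero, and $\mathbb Ez=0$. This proves (6).

The first two claims in (a) are immediate from (6). The third follows by Cauchy–Schwarz, since $\mathbb E(\theta\cdot z)^2=1$ for every unit vector $\theta$.

For (b), the density $\psi$ of $h\sim\mathcal N(a,r^2)$ satisfies $\psi\le1/(2r)$ and $|\psi'|\le1/r^2$. The first bound gives $p\le|b|/r$. The second gives
$$\Big|G_1(u)-\frac12\Big|=\frac14\Big|\int_0^{|b|}\big(\psi(-\tau)-\psi(\tau)\big)\,d\tau\Big|\le\frac{b^2}{r^2}.\qquad ∎$$

### A.3 Concentration

We use two textbook bounds, in which $c_0>0$ is an absolute constant.

- If $Z\sim\mathcal N(0,I_q)$, then $\Pr\big(\big|\|Z\|-\sqrt q\big|>\tau\big)\le2e^{-c_0\tau^2}$ [9, Theorem 3.1.1].
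- If $X_1,\dots,X_n$ are i.i.d. with $\mathbb Ee^{X_1^2/4}\le2$, then $\Pr\big(\big|\frac1n\sum_iX_i-\mathbb EX_1\big|>\tau\big)\le2e^{-c_0n\tau^2}$ [9, Theorem 2.6.2 and Lemma 2.6.8].

**Lemma 3.** $\Pr(\mathcal E)\ge1-d^{-A}$.

*Proof.* The conditions on the initial weights fail with probability at most $2kd^{-3A}+2ke^{-\Omega(d)}$.

Given the weights at time $t$, the summands of $\hat g_j^t$ are i.i.d. The $i$-th coordinate of each is at most $|x_i|$ in absolute value, and $\mathbb Ee^{x_i^2/4}\le\sqrt2$. So each coordinate of $\hat g_j^t-g_j^t$ exceeds $\kappa/20$ in absolute value with probability at most $2e^{-c_0n\kappa^2/400}=e^{-\Omega(L^2)}$.

Since $T\le4/\eta_0\le L^{3/2}$, there are only $Tkd=e^{O(L)}$ such coordinates. A union bound completes the proof. ∎

## Appendix B: Proof of Theorem 2

Work on $\mathcal E$, and use the notation of Lemma 2 with $u=u_j^0$, so that $b=\kappa\xi_j$. Every $\tau\in[-|b|,|b|]$ satisfies $|\tau-a|/r\le4\lambda/\sqrt d=o(1)$. As $1/\sqrt{2\pi}>3/8$, the density of $h$ on this interval is at least $3/(8r)\ge L^2/4$. Therefore
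$$|\beta_j|=\frac p4\ge\frac{|b|L^2}8=\frac{|\xi_j|}{8\sqrt d}.$$
For $1\le t\le T$, inequality (2) gives $|b_j^t|\ge\eta_0|\beta_j|-\kappa|\xi_j|-\kappa$. Hence
$$\sqrt{dk}\,\big|w_{2j}^{(t)}\big|=\sqrt d\,|b_j^t|\ge\Big(\frac{\eta_0}8-\frac1{L^2}\Big)|\xi_j|-\frac1{L^2}\ge\frac{\eta_0|\xi_j|}9-\frac1{L^2},$$
where the last inequality holds for large $d$ because $\eta_0L^2\to\infty$. ∎
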